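# Stopping regions in models with unknown transition probabilities: a converse to the convexity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** When an observable finite Markov chain with unknown transition probabilities is to be stopped, the priors under which immediate stopping is optimal (ties included) form a closed convex set. We ask which sets occur. Let the unknown parameter consist of a hypothesis with $d$ possible values and one independent, uniformly distributed probability. For every $d$ we construct a single finite chain with unit running cost whose stopping region runs through *all* closed convex sets of priors of the hypothesis as only the terminal costs vary. Rational terminal costs give exactly the intersections of computable sequences of rational half-spaces. In particular, there is a fixed chain with one unknown, uniformly distributed probability for which no algorithm can tell from rational terminal costs whether immediate stopping is optimal.

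**Keywords:** optimal stopping, unknown transition matrices, Bayesian method, stopping region, convex sets, computability

## 1. Introduction

A decision maker watches a finite Markov chain whose transition matrix is unknown. She pays for every step, and she pays a terminal cost when she stops. In the Bayesian setting, her optimal rule is described by one set of beliefs for each state, the stopping region. This article is about the shapes these regions can have.

The model is that of Horiguchi and Piunovskiy (2013); for its background see Bhat (1964) and Martin (1967). Horiguchi and Piunovskiy solve explicitly a game with one unknown probability, paying special attention to uniform and beta priors. Their stopping region is a half-space of priors.

In general, stopping regions are closed and convex. This goes back to Arrow, Blackwell and Girshick (1949) and Wald and Wolfowitz (1950). For partially observed processes see Lovejoy (1987) and Dayanik, Goulding and Poor (2008). With finite data and a finite horizon the regions are polytopes (Smallwood and Sondik, 1973). Prescribed stopping boundaries for diffusions are implemented in Kruse and Strack (2019), where the designer chooses a whole function of time.

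On the algorithmic side, exact problems are undecidable for processes with hidden states (Madani, Hanks and Condon, 2003), even in fixed dimension (Blondel and Canterini, 2003). They are also undecidable for non-rectangular robust decision processes (arXiv:2612.22698, Theorem 35). For observable states and a prior on the transition law, approximation methods are given by Arming et al. (2018) and Bordais and Raskin (2026).

We prove a converse to the convexity theorem. The unknown parameter is a pair $(\eta,\kappa)$. The probability $\eta$ has the uniform prior, and the independent hypothesis $\kappa\in\{1,\dots,d\}$ has a prior $p$. For each $d$, one finite chain has every closed convex set of vectors $p$ as a stopping region, under suitable terminal costs. We also determine exactly which sets arise from rational costs. In the construction, continuing is strictly better outside the prescribed set and ties with stopping on it. For $d\ge3$ we show that this tie cannot be avoided for a typical convex set. Section 2 states the problem, Section 3 reduces it to a discounted model, and Section 4 contains the construction, the theorem and its special cases.

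We know of no earlier converse of this kind for finite chains. Two devices in the proof are borrowed. The coding of registers by prime powers is from Minsky (1967). Storing an infinite sequence in one real constant is familiar from Mills (1947) and Siegelmann and Sontag (1994).

## 2. Problem statement

Let $x_0,x_1,\dots$ be an observable Markov chain on $S=\{1,\dots,M\}$. Its transition matrix $Q^{\eta,\kappa}$ depends on the unknown parameter
$$(\eta,\kappa)\in\Xi=[0,1]\times\{1,\dots,d\}.$$
A step from state $i$ costs $c(i)$, and stopping there costs $C(i)$.

**Assumption 1** *We have $c>0$ and $C\ge0$. For each $\kappa$, the entries of $Q^{\eta,\kappa}$ are polynomials in $\eta$ with rational coefficients.*

For a prior $F$ on $\Xi$, put
$$V(i,F)=\inf_\tau E_{i,F}\Big[\sum_{t<\tau}c(x_t)+C(x_\tau)1\{\tau<\infty\}\Big],$$
where $\tau$ runs over the stopping times of the observed process. Randomization does not lower this infimum.

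Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^d$. For $p\in\Sigma$, let $F_p$ be the product of the uniform distribution on $[0,1]$ and $p$. The *stopping region* of state $i$ is
$$D_i=\{p\in\Sigma:\ V(i,F_p)=C(i)\}.$$
The problem is to describe all sets of this form.

By strict separation, every closed convex $D\subset\Sigma$, including the empty set, can be written as
$$D=\{p\in\Sigma:\ \ell^j\cdot p\ge0\ \text{ for all } j\ge1\},\qquad \ell^j\in\mathbb Q^d. \tag{1}$$
We call $D$ *effective* if some such sequence $\ell^1,\ell^2,\dots$ is generated by an algorithm.

## 3. Dynamic programming approach

Write $Q_{ij}(F)=\int Q_{ij}\,dF$, and let $G_{ij}F$ be the posterior after the transition $i\to j$. Omitting terms with $Q_{ij}(F)=0$, the Bellman equation is
$$W(i,F)=\min\Big\{c(i)+\sum_jQ_{ij}(F)W(j,G_{ij}F);\ C(i)\Big\}. \tag{2}$$

Every bounded solution $W$ equals $V$. Indeed, let $F^t$ be the posterior at time $t$. Then $W(x_t,F^t)+\sum_{s<t}c(x_s)$ is a submartingale with bounded increments. A stopping time of finite cost is integrable, so its cost is at least $W(i,F)$. Up to the first moment $\tau^*$ when $W=C$, the process is a martingale. Hence $\tau^*$ is integrable and has cost $W(i,F)$.

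**Lemma 1** *Under Assumption 1, $D_i$ is closed and convex. If $c$ and $C$ are rational, then $D_i$ is effective.*

*Proof.* If $\tau$ has finite cost, then the costs of $\tau\wedge t$ converge to it. So bounded stopping times suffice, and these can be listed by an algorithm. Under $F_p$, the cost of a bounded $\tau$ minus $C(i)$ has the form $\ell^\tau\cdot p$. Thus $D_i$ is the intersection of the half-spaces $\ell^\tau\cdot p\ge0$. For rational costs, each coordinate of $\ell^\tau$ is the integral over $[0,1]$ of a computable polynomial with rational coefficients. ∎

It will be convenient to allow costs of either sign and to forbid stopping in some states. An *auxiliary model* consists of the following.

- A finite set of *nodes*, some of which are called *optional*.
- A transition matrix $P$ on the nodes. Each row is either a *toss*, with two distinct successors of probabilities $\eta$ (heads) and $1-\eta$ (tails), or has rational entries depending at most on $\kappa$.
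- Costs $g_i(\eta,\kappa)$ which, for each $\kappa$, are real polynomials in $\eta$ of degree at most four.

Its value $U$ is defined by
$$U(i,F)=\begin{cases}\min\{0,H(i,F)\},& i\text{ optional},\\ H(i,F),&\text{otherwise},\end{cases} \tag{3}$$
where
$$H(i,F)=\int g_i\,dF+\frac12\sum_jP_{ij}(F)U(j,G_{ij}F)$$
and $G_{ij}$ now refers to $P$. By the contraction principle, (3) has exactly one bounded solution.

**Lemma 2** *Given $P$, one can construct a finite chain $Q$ whose states include the nodes and which has the following property for $c\equiv1$. For all costs $g$ there are terminal costs $C\ge0$ such that*
$$V(i,F)=C(i)+U(i,F)\quad\text{at every optional node } i.$$
*If $g$ has rational coefficients, then a rational $C$ can be computed from $g$.*

*Proof.* From a node $i$, the chain moves with probability $1/2$ to a new state $i'$, whose row is row $i$ of $P$. Otherwise it moves to the root of a tree attached to $i$. In the tree it makes four tosses, with outcome $u$, and then one more step to an absorbing leaf $(i,u,\kappa)$.

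The Bernstein polynomials form a basis, so there are numbers $\beta_i(u,k)$ with
$$\sum_u\eta^{|u|}(1-\eta)^{4-|u|}\beta_i(u,k)=g_i(\eta,k),$$
where $|u|$ is the number of heads. They can be taken rational if $g$ has rational coefficients. Put $K=8+2\max|\beta|$. Then $|U|\le2\max|\beta|\le K$.

Let $C=K$ at optional nodes, $C=K-8+2\beta_i(u,k)$ at the leaf $(i,u,k)$, and $C=2K+6$ at all other states. Define $W=K+U$ at nodes and $W=C$ at leaves. Elsewhere, let $W$ be the expected running cost up to the next node or leaf plus the expected value of $W$ there. Then $0\le W\le2K+5$.

The cost of continuing from a node $i$ is
$$1+\frac12\Big(1+K+\sum_jP_{ij}(F)U(j,G_{ij}F)\Big)+\frac12\Big(5+K-8+2\int g_i\,dF\Big)=K+H(i,F).$$
Therefore $W$ solves (2), and $W=V$. ∎

In an auxiliary model started from $F_p$, every posterior is the product of a beta distribution with integer parameters $a,b\ge1$ and a vector from $\Sigma$. We call $(a,b)$ the *position* and write
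$$n=a+b,\qquad m=a/n.$$
Heads increases $a$ by one and tails increases $b$ by one. We write $U(i,a,b,p)$ for the value.

## 4. A universal example

The decision maker will be offered a stream of bets on $\eta$. By accepting a bet, she reveals on which side of a threshold the posterior mean $m$ lies. A finite automaton built into the chain uses these answers to decode a list of half-spaces, and for each half-space it offers a small side bet on $\kappa$.

The bets on $\eta$ are the same in all states of the automaton. Their total value does not depend on $p$, and it is charged as an entrance fee. Playing is then strictly better than stopping exactly when some side bet is profitable.

### 4.1. Convex sets as words

Let $A$ be the alphabet consisting of the letters $(k,+)$ and $(k,-)$ for $1\le k\le d$, and of the sign vectors $\sigma\in\{-1,1\}^d$. Put
$$w_k(k,+)=\tfrac32,\qquad w_k(k,-)=\tfrac12,$$
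and $w_k(e)=1$ for every other letter $e$ and for the empty output. For an infinite word $\omega=\omega_1\omega_2\dots$, let $D(\omega)$ be the set of $p\in\Sigma$ such that
$$\sum_{k=1}^d\sigma_k\,w_k(\omega_1)\cdots w_k(\omega_t)\,p_k\ge0\quad\text{whenever }\omega_t=\sigma\text{ is a sign vector}. \tag{4}$$

**Lemma 3** *Every closed convex $D\subset\Sigma$ equals $D(\omega)$ for some $\omega$. An algorithm generating the vectors in (1) can be converted into one generating $\omega$.*

*Proof.* The numbers $(3/2)^i(1/2)^{i'}$ with integers $i,i'\ge0$ are dense in $(0,\infty)$, since $\log3/\log2$ is irrational. Run through all pairs $(j,N)$ of positive integers. For each pair, append finitely many letters $(k,\pm)$ and then one sign vector, so that the coefficient of $p_k$ in (4) lies in $(\ell^j_k,\ell^j_k+1/N)$ for every $k$. Such letters exist by density and can be found by search.

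If $p\in D$, all the resulting inequalities hold, because $p\ge0$. If $p\notin D$, then $\ell^j\cdot p<-1/N$ for some pair $(j,N)$, and the corresponding inequality fails. ∎

### 4.2. The automaton

Take two thresholds, $r_1=1/3$ and $r_2\in[2/3,3/4]$. For $h\in\{0,1,2,3\}$, *move $h$* changes the position $(a,b)$ to $(a+h,b+3-h)$. It corresponds to $h$ heads in three tosses.

An *automaton* has finitely many states and an initial state $s_0$. Each state $s$ specifies an index $j(s)\in\{1,2\}$. For each answer $z\in\{-1,1\}$, it also specifies a move, an output (one letter or nothing) and the next state.

The *run* from a given position is obtained by always giving the true answer $z=\operatorname{sign}(m-r_{j(s)})$ and making the specified move. The run is *safe* if, at every step,
$$n\,|m-r_{j(s)}|\ge\tfrac1{10}. \tag{5}$$

**Lemma 4** *There is an automaton, depending only on $d$, with the following properties.*

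*(a) For every infinite word $\omega$ there is $r_2\in[2/3,3/4]$ such that the run from $(1,1)$ is safe and prints $\omega$.*

*(b) Let $r_2=2/3$. From an algorithm generating an infinite word $\omega$, one can compute a multiple $T$ of $3$ such that the run from $(T+1,1)$ is safe and prints $\omega$.*

*Proof.* In both cases $n\equiv2\pmod3$ throughout the run. Introduce the integers
$$X=\frac{2a-b+2}{3},\qquad Y=\frac{2b-a+2}{3}.$$
Move $h$ adds $(h-1,2-h)$ to $(X,Y)$, and
$$n\big(m-\tfrac13\big)=X-\tfrac23,\qquad n\big(\tfrac23-m\big)=Y-\tfrac23. \tag{6}$$
So comparisons with $1/3$ and $2/3$ always satisfy (5). They test whether $X\le0$ and whether $Y\le0$, respectively.

We describe the automaton as a program with finite memory that makes at most one comparison before each move. When no comparison is needed, it asks about $r_1$ and ignores the answer.

The first comparison is with $r_2$. It satisfies (5), and it gives $m<r_2$ in case (a) and $m>r_2$ in case (b), where we shall have $T\ge3$. The two cases may therefore be programmed separately.

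(a) Number the letters modulo $L=|A|$. Make move 0 exactly $L+1$ times, reaching the position $(1,3L+4)$. Then repeat the following cycle forever.

1. Repeat move 3 until $m>r_2$, counting the moves modulo $L$. With the next move, print the letter having this number.
2. Repeat the block "move 0 once, then move 1 exactly $L$ times" until $X\le0$.

Write $r_2=R/(1+R)$ with $R\in[2,3]$, so that
$$n(m-r_2)=\frac{a-Rb}{1+R}. \tag{7}$$
Let $(a_\nu,b_\nu)$ be the position at the start of cycle $\nu$. There $m<1/3$. Step 1 leaves $b$ unchanged and ends with $a>2b_\nu$, hence with $X>b_\nu$. Each block in step 2 lowers $X$ by one and adds $2L+3$ to $b$. Consequently
$$b_{\nu+1}>(2L+4)\,b_\nu. \tag{8}$$

We construct closed intervals $I_1\supset I_2\supset\cdots$, with $I_\nu$ of length at least $3(L+1)/b_\nu$. For all $R\in I_\nu$, the run up to the start of cycle $\nu$ will be the same, will be safe, and will print $\omega_1\dots\omega_{\nu-1}$. Take $I_1=[2,3]$.

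Given $I_\nu$, consider $\xi(R)=(Rb_\nu-a_\nu)/3$. It maps $I_\nu$ onto an interval of positive numbers of length at least $L+1$. This interval contains $[i-\frac34,\,i-\frac14]$ for some integer $i\ge1$ whose residue modulo $L$ is the number of $\omega_\nu$. Let $I_{\nu+1}$ be the preimage of that subinterval.

For $R\in I_{\nu+1}$, step 1 makes exactly $i$ moves. At each of its comparisons $|a-Rb|\ge3/4$, so (7) gives $n|m-r_2|\ge3/16$. The length of $I_{\nu+1}$ is $3/(2b_\nu)$, which is sufficient by (8). Any $R\in\bigcap_\nu I_\nu$ proves (a).

(b) A register machine is a finite program acting on non-negative integers $u_1,\dots,u_N$. An instruction may increase a register by one, or test it for zero and decrease it by one if it is positive. We also allow an instruction to print a letter.

Register machines compute all partial recursive functions (Minsky, 1967). Applying this to a universal function gives one machine with the following property. From any algorithm generating $\omega$, one can compute $u\ge2$ such that the machine started with registers $(u,0,\dots,0)$ prints $\omega$.

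Let $\pi_1=3,\pi_2,\dots,\pi_N$ be distinct odd primes. We represent the registers by
$$(X,Y)=(x,0),\qquad x=2^\alpha\pi_1^{u_1}\cdots\pi_N^{u_N},$$
where the integer $\alpha\ge0$ is irrelevant.

Put $v=(3^u-3)/2$ and $T=3v$. The run starts at $(X,Y)=(2v+1,1-v)$. Repeat move 1 until $Y\ge1$, and then make move 3 once. This gives $(3^u,0)$, which represents the initial registers.

One instruction is simulated from $(x,0)$ in two passes. First repeat move 0 until $X\le0$. This takes $x$ moves and ends at $(0,2x)$. By counting these moves modulo $\pi_1\cdots\pi_N$, the automaton learns which registers are zero.

Next repeat the block "move 3 exactly $q$ times, then move 2 exactly $q'$ times" until $Y\le0$. If $q$ divides $x$, this ends at
$$\big(2x(2q+q')/q,\ 0\big).$$
The constants are chosen as follows.

- To increase $u_j$, take $q=1$ and $q'=\pi_j-2$.
- To decrease a positive $u_j$, take $q=\pi_j$ and a fixed $q'\ge0$ for which $2q+q'$ is a power of two.
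- To leave the registers unchanged, take $q=1$ and $q'=0$.

The automaton keeps the current instruction in its memory and prints whatever the machine prints. The run is safe by (6). ∎

Fix this automaton. By enlarging its memory, we may attach a label $\sigma(s)$ to each state. The label is the output of the preceding step if that output was a sign vector, and the zero vector otherwise. Add an error state $\bot$ with $\sigma(\bot)=0$.

### 4.3. The betting game

Put
$$\psi(\eta)=(\eta-r_1)^2(\eta-r_2)^2.$$
We now define an auxiliary model. Unless stated otherwise, a node is not optional and has cost zero. There is an absorbing node $\partial$.

Every state $s$ of the automaton, including $\bot$, is a node with cost $(r_2-r_1)/2$. It begins a *round* by moving to one of five optional nodes, each with probability $1/5$.

- One of them is the *side bet*. It has cost $\sigma_\kappa(s)\psi(\eta)$ and leads to $\partial$.
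- The other four are the *claims* $(s,j,z)$, with $j\in\{1,2\}$ and $z=\pm1$. A claim has cost $-5z(\eta-r_j)$. It leads to three successive toss nodes, which record the outcomes, and then to a closing node.

Suppose that $s\ne\bot$, that $j=j(s)$, and that the number of heads is the move which $s$ specifies for the answer $z$. Let $e$ be the corresponding output. Then the closing node leads to the specified next state with probability $w_\kappa(e)/2$, and to $\bot$ otherwise. In all other cases it leads to $\bot$.

The transition matrix does not depend on $r_2$.

Let $\bar\psi>0$ be the posterior mean of $\psi$ at position $(a,b)$. Equation (3) gives
$$\begin{aligned}U(s,a,b,p)={}&\frac{r_2-r_1}{2}+\frac{\bar\psi}{10}\min\{0,\sigma(s)\cdot p\}\\&+\frac1{10}\sum_{j,z}\min\Big\{0,\ -5z(m-r_j)+\frac1{32}E_{j,z}U(s',a',b',p')\Big\}.\end{aligned} \tag{9}$$
Here primes refer to the start of the next round after the claim $(s,j,z)$. The law of $(a',b')$ depends only on $(a,b)$. The right-hand side of (9) is again a contraction.

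Let $\delta(m)$ be the distance from $m$ to $[r_1,r_2]$, and put $\lambda=1/160$.

**Lemma 5** *(a) We have $|U(s,a,b,p)|\le4$. The value $U_0(a,b)=U(\bot,a,b,p)$ does not depend on $p$.*

*(b) If the run from $(a,b)$ is safe and prints the infinite word $\omega$, then*
$$U(s_0,a,b,p)\le U_0(a,b),$$
*with equality if and only if $p\in D(\omega)$.*

*(c) If $r_2=2/3$ and $n\equiv2\pmod3$, then*
$$U_0(a,b)=-\sum_{t\ge0}\lambda^tE\,\delta(m_t),$$
*where $m_t$ is the posterior mean after $3t$ further tosses.*

*Proof.* (a) If the side bet and the terms $E_{j,z}U$ are deleted from (9), the right-hand side becomes
$$\tfrac12\big(r_2-r_1-|m-r_1|-|m-r_2|\big)=-\delta(m). \tag{10}$$
Put $\Phi(a,b)=2\delta(m)+\bar\psi+1/n$. Since $|m'-m|\le3/n$ and $\bar\psi$ is a martingale,
$$E\,\Phi(a',b')\le2\delta(m)+\bar\psi+7/n\le7\Phi(a,b). \tag{11}$$
The function $\min\{0,\cdot\}$ is 1-Lipschitz. So if a function bounded in modulus by $\Phi$ is substituted in the right-hand side of (9), the result is bounded in modulus by
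$$\delta(m)+\frac{\bar\psi}{10}+\frac{4}{320}\cdot7\Phi\le\Phi.$$
Iterating from zero gives $|U|\le\Phi\le4$. For $s=\bot$, none of the iterates depends on $p$.

(b) Suppose that $\rho=|m-r_j|\ge1/(10n)$. Then $\delta(m)\le\rho$. Also $\psi\le(\eta-r_j)^2$ and the posterior variance is at most $1/(4n)$, so
$$\bar\psi\le\rho^2+\frac1{4n}\le\frac72\rho.$$
By (11), for every $s$,
$$\frac1{32}\big|E_{j,z}U(s',a',b',p')\big|\le\frac{2+3.5+70}{32}\,\rho<5\rho. \tag{12}$$
Thus the true claim about $r_j$ is strictly worth accepting, and the false one contributes zero to (9).

Let $(s_t,a_t,b_t)$ be the run, and let $p^t$ be the posterior of $\kappa$ after the model has followed the run for $t$ rounds. Then $p^t_k$ is proportional to $p_k$ times the product of $w_k(e)$ over the letters $e$ printed so far. Put
$$Z_t=U_0(a_t,b_t)-U(s_t,a_t,b_t,p^t),$$
and subtract equation (9) for $s_t$ from equation (9) for $\bot$.

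The claims with $j\ne j(s_t)$ lead to $\bot$ in both equations, so they cancel. For $j=j(s_t)$, inequality (12) applies. The false claim contributes zero to both equations, and the true claim is accepted in both. After the true claim, the next states differ only if the model follows the run for one more round. This has a probability $\theta_t>0$. Hence
$$Z_t=\frac{\bar\psi_t}{10}\max\{0,-\sigma(s_t)\cdot p^t\}+\frac{\theta_t}{320}Z_{t+1}.$$

Since $Z_t$ is bounded, $Z_0$ is a sum of the numbers $\max\{0,-\sigma(s_t)\cdot p^t\}$ with strictly positive weights. It is non-negative, and it vanishes exactly when all the inequalities (4) hold.

(c) By (6), inequality (12) now holds for both thresholds at every position with $n\equiv2\pmod3$. Equations (9) and (10) give
$$U_0(a,b)=-\delta(m)+\lambda E\,U_0(a',b'),$$
and the assertion follows by iteration. ∎

### 4.4. A rational entrance fee

The series in Lemma 5(c) is not evidently rational. To keep the costs rational, we add a second game that cancels its irrational part.

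Add a node $y$ with cost $\gamma_0+\gamma_1\eta+\gamma_2\eta^2$. It leads to $\partial$ with probability $9/10$, and otherwise to three successive toss nodes. Any tails leads to $\partial$, and three heads lead back to $y$. For given $\eta$, one circuit has discounted weight $2^{-4}\eta^3/10=\lambda\eta^3$. At position $(T+1,1)$ the posterior density is $(T+1)\eta^T$, so for every $p$,
$$U(y,T+1,1,p)=(T+1)\sum_{l=0}^2\gamma_lJ_{T+1+l},\qquad J_l=\sum_{t\ge0}\frac{\lambda^t}{3t+l}. \tag{13}$$

**Lemma 6** *Let $r_2=2/3$ and $T=3v$, where $v\ge0$ is an integer. One can compute rational numbers $\gamma_0,\gamma_1,\gamma_2,u^*$ such that*
$$U_0(T+1,1)+U(y,T+1,1,p)=u^*. \tag{14}$$

*Proof.* After $3t$ tosses from $(T+1,1)$ we have $n=3(v+t)+2$. By the beta-binomial formula, the first coordinate of the position equals $a$ with probability
$$\binom{a-1}{T}\Big/\binom{n-1}{T+1},\qquad1\le a\le n-1.$$
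The distance $\delta$ is positive only when one of the two coordinates is some $i\le v+t$, and then it equals $1/3-i/n$. Therefore
$$E\,\delta(m_t)=\frac{\displaystyle\sum_{i=1}^{v+t}\Big[\binom{i-1}{T}+\binom{n-i-1}{T}\Big](n-3i)}{\displaystyle3n\binom{n-1}{T+1}}.$$

By the formulae for sums of powers, the numerator is a computable polynomial in $t$ with rational coefficients. The denominator is a rational multiple of $(3t+1)(3t+2)\cdots(3t+T+2)$. The quotient is bounded as $t\to\infty$, so
$$E\,\delta(m_t)=\mu_0+\sum_{l=1}^{T+2}\frac{\mu_l}{3t+l}$$
with computable rational $\mu_l$.

Now apply Lemma 5(c) and the identity $J_l=1/l+\lambda J_{l+3}$. They express $U_0(T+1,1)$ as a rational linear combination of $1,J_{T+1},J_{T+2},J_{T+3}$. By (13), the last three terms are cancelled by a rational choice of $\gamma_0,\gamma_1,\gamma_2$. ∎

### 4.5. The main result

**Theorem 1** *For every $d\ge1$ there are a finite chain $Q^{\eta,\kappa}$, affine in $\eta$ with rational coefficients, and a state $i_0$ with the following properties for $c\equiv1$ and the priors $F_p$.*

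*(a) A set $D\subset\Sigma$ equals $D_{i_0}$ for some terminal costs $C\ge0$ if and only if $D$ is closed and convex.*

*(b) A set $D\subset\Sigma$ equals $D_{i_0}$ for some rational terminal costs $C\ge0$ if and only if $D$ is effective. Such costs can be computed from any algorithm generating the vectors in (1).*

*Proof.* The conditions are necessary by Lemma 1.

For sufficiency, complete the auxiliary model with two optional nodes $i_0$ and $o$ and one toss node. The node $i_0$ has cost zero and moves to $o$ or to the toss node, each with probability $1/2$. The toss returns to $i_0$ on heads and leads to $\partial$ on tails. The node $o$ moves to $s_0$ or to $y$, each with probability $1/2$.

The matrix $P$ now depends only on $d$. Let $Q$ be the chain given by Lemma 2.

Given $D$, choose $\omega$ by Lemma 3.

- In case (a), take $T=0$ and choose $r_2$ by Lemma 4(a). Put $\gamma_0=\gamma_1=\gamma_2=0$ and $u^*=U_0(1,1)$.
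- In case (b), take $r_2=2/3$ and choose $T$ by Lemma 4(b). Choose $\gamma_l$ and $u^*$ by Lemma 6.

In both cases (14) holds, and the run from $(T+1,1)$ is safe and prints $\omega$.

It remains to choose the cost at $o$, so that entering can pay only after exactly $T$ heads. Define rational numbers $\chi_0,\chi_1,\chi_2$ by the identity in $h$
$$\frac{(h-T)^2}{(h+1)(h+2)(h+3)}=\sum_{l=0}^2\frac{\chi_l}{h+1+l}.$$
At position $(h+1,1)$, the posterior mean of $\chi(\eta)=\chi_0+\chi_1\eta+\chi_2\eta^2$ is
$$\frac{(h-T)^2}{(h+2)(h+3)}.$$
This is zero for $h=T$, and at least $(T+4)^{-2}$ for every other integer $h\ge0$. Put
$$B=|u^*|+4+2\sum_l|\gamma_l|,\qquad g_o(\eta)=(T+4)^2B\,\chi(\eta)-\frac{u^*}{4}.$$

The cost of continuing at $o$ is $\int g_o\,dF+\frac14\big(U(s_0,F)+U(y,F)\big)$. We have $|U(s_0,F)|\le4$ and $|U(y,F)|\le2\sum_l|\gamma_l|$. So for $h\ne T$ this cost is at least $B-B/4>0$, and $U(o,h+1,1,p)=0$. For $h=T$, equation (14) and Lemma 5(b) give
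$$U(o,T+1,1,p)=\tfrac14\big(U(s_0,T+1,1,p)-U_0(T+1,1)\big)\le0,$$
with equality exactly when $p\in D$.

All values at $o$ are non-positive, so continuing at $i_0$ is always optimal. The first $T$ tosses are all heads with probability $1/(T+1)$. Hence (3) yields
$$U(i_0,1,1,p)=\frac{U(o,T+1,1,p)}{4\cdot8^T(T+1)}.$$
By Lemma 2, $V(i_0,F_p)=C(i_0)$ if and only if $p\in D$.

In case (b), all the costs $g$ have rational coefficients and were computed from the given algorithm. Lemma 2 then computes a rational $C$. ∎

**Remark 1** The theorem does not rely on long trajectories being likely. From any node, the chain of Lemma 2 is absorbed after eight steps on average, whatever the parameter. In part (a), the whole set $D$ is encoded in the single number $r_2$. We do not know whether the additional unknown $\eta$ can be dispensed with in (a).

**Remark 2** In our example, continuing ties with stopping on $D$. For $d\ge3$ this is unavoidable. *For a residual family of non-empty closed convex sets $D\subset\Sigma$, every model satisfying Assumption 1 with $D_i=D$ has a tie at every point of $D$.* Here the sets carry the Hausdorff metric, which is complete.

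To prove this, let $\varphi(p)$ be the infimum of the costs of stopping times $\tau\ge1$, minus $C(i)$. The function $\varphi$ is concave and $D_i=\{\varphi\ge0\}$. Fix $Q$, $i$ and a positive integer $N$, and consider the costs satisfying
$$1/N\le c\le N,\qquad 0\le C\le N,\qquad \max\varphi\ge1/N.$$
Only stopping times with $E\tau\le2N^2$ matter, so $\varphi$ is Lipschitz in $(c,C)$, uniformly in $p$. In particular, this set of costs is compact.

Suppose two such functions $\varphi,\varphi'$ differ by at most $\varepsilon\le1/N$, and let $p^*$ maximize $\varphi$. If $\varphi(p)\ge0$, concavity gives
$$\varphi'\big((1-N\varepsilon)p+N\varepsilon p^*\big)\ge0.$$
By symmetry, $D_i$ is a Lipschitz function of these costs. The resulting regions therefore form a compact family of finite box dimension.

For $d\ge3$, every non-empty open family of convex sets has infinite box dimension. Indeed, it contains polytopes with arbitrarily many vertices, and small independent displacements of the vertices give a bi-Lipschitz embedding of a cube. So each of the compact families above is nowhere dense. There are only countably many triples $(Q,i,N)$, and the assertion follows.

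**Special cases.** (a) Let $d=1$. Every row of the chain is then known or is a toss of the one unknown coin, which has the uniform prior. Given a Turing machine, put $\ell^j=-1$ if it halts within $j$ steps, and $\ell^j=1$ otherwise. Theorem 1(b) computes rational terminal costs for which immediate stopping is optimal exactly when the machine never halts. Thus, *for one fixed chain with one unknown probability, the optimality of immediate stopping is undecidable.*

If the machine halts, continuing is strictly optimal along the first $T$ heads, at the entrance, and, by (12), along the whole infinite run. Every optimal stopping time is then unbounded. So it is also undecidable whether some optimal stopping time is bounded. In the game of Horiguchi and Piunovskiy (2013) with the uniform prior, by contrast, there is always an explicit finite deadline.

(b) Let $d=2$. Specker (1949) constructed an increasing computable sequence of rationals $\alpha_j\in(0,1)$ with a non-computable limit $\alpha$. Taking $\ell^j=(1-\alpha_j,-\alpha_j)$ gives a model with rational data in which immediate stopping is optimal exactly when $p_1\ge\alpha$. The region is described by a simple threshold, but no algorithm can compute that threshold to arbitrary prescribed accuracy.

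(c) Let $d=3$. The disc inscribed in the triangle $\Sigma$ is effective, so it is a stopping region for rational costs. With real costs, the same chain gives the convex hull of any closed subset of the inscribed circle, for example a Cantor set. It also gives convex regions with a dense set of corners. Hence, under Assumption 1 alone, the boundary of a stopping region has no regularity beyond what convexity implies.

## References

Arming, S., Bartocci, E., Chatterjee, K., Katoen, J.-P. and Sokolova, A. (2018) Parameter-independent strategies for pMDPs via POMDPs. *QEST 2018*; arXiv:1806.05126.

Arrow, K.J., Blackwell, D. and Girshick, M.A. (1949) Bayes and minimax solutions of sequential decision problems. *Econometrica* 17: 213–244.

arXiv:2612.22698 (2026) The complete computational complexity of discounted robust Markov decision processes. Preprint.

Bhat, B.R. (1964) Bayes solution of sequential decision problem for Markov dependent observations. *Annals of Mathematical Statistics* 35: 1656–1662.

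Blondel, V.D. and Canterini, V. (2003) Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* 36: 231–245.

Bordais, B. and Raskin, J.-F. (2026) Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Dayanik, S., Goulding, C. and Poor, H.V. (2008) Bayesian sequential change diagnosis. *Mathematics of Operations Research* 33: 475–496.

Horiguchi, M. and Piunovskiy, A.B. (2013) Optimal stopping model with unknown transition probabilities. *Control and Cybernetics* 42, No. 3.

Kruse, T. and Strack, P. (2019) An inverse optimal stopping problem for diffusion processes. *Mathematics of Operations Research* 44: 423–439.

Lovejoy, W.S. (1987) On the convexity of policy regions in partially observed systems. *Operations Research* 35: 619–621.

Madani, O., Hanks, S. and Condon, A. (2003) On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147: 5–34.

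Martin, J.J. (1967) *Bayesian Decision Problems and Markov Chains.* Wiley, New York.

Mills, W.H. (1947) A prime-representing function. *Bulletin of the American Mathematical Society* 53: 604.

Minsky, M.L. (1967) *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs.

Siegelmann, H.T. and Sontag, E.D. (1994) Analog computation via neural networks. *Theoretical Computer Science* 131: 331–360.

Smallwood, R.D. and Sondik, E.J. (1973) The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21: 1071–1088.

Specker, E. (1949) Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic* 14: 145–158.

Wald, A. and Wolfowitz, J. (1950) Bayes solutions of sequential decision problems. *Annals of Mathematical Statistics* 21: 82–99.
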